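\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\xs}{x^\star}
\newcommand{\ys}{y^\star}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\Grad}{\operatorname{Grad}}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A nested Catalyst acceleration of decentralized SGD with low stochastic noise and no spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Nested Catalyst acceleration of decentralized SGD}
\institute{}
\maketitle

\begin{abstract}
Accelerated rates for decentralized stochastic optimization deteriorate as the spectral gap of the network shrinks. We ask how well connected a network must be to accelerate SGD when noise and heterogeneity at the optimum are low. It turns out that being connected is enough. On every connected graph with $n$ nodes, each computing one gradient per iteration and allowed to reuse its own samples, we obtain the complexity $\kappa^{o(1)}(\sqrt\kappa+\kappa/n)\log(1/\eps)$, where $\kappa$ is the condition number. Up to the factor $\kappa^{o(1)}$ this is the optimal complexity with a central server. On random networks the consensus rate is replaced by the expected minimum cut. The method nests Catalyst shells over a hierarchy of clusters.
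\end{abstract}

\section{Introduction}\label{sec:intro}

We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],\qquad f_i(x):=\E_{\xi\sim\mathcal D_i}F_i(x,\xi),
\end{equation}
on a network of $n$ nodes. Node $i$ samples from $\mathcal D_i$ and computes one gradient of $F_i$ per iteration. The losses are $L$-smooth, the functions $f_i$ are $\mu$-strongly convex, and $\kappa=L/\mu$. The noise $\bar\sigma$ and the heterogeneity $\bar\zeta$ are measured only at the solution $\xs$.

Suppose that $\tau$ iterations of gossip contract the expected disagreement by a factor $1-p$. Koloskova et al.\ \cite{koloskova} showed that decentralized SGD (DSGD) attains accuracy $\eps$ in
$$
\tilde\cO\left(\frac{\tau\kappa}{p}\log\frac1\eps+\frac{\bar\sigma^2}{n\mu\eps}+\frac{\sqrt L(\bar\zeta\tau+\bar\sigma\sqrt{p\tau})}{\mu p\sqrt\eps}\right)
$$
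iterations. Trimbach and Rogozin \cite{trimbach} put DSGD inside a Catalyst shell and stated the bound
\begin{equation}\label{eq:TR}
\tilde\cO\left(\frac{\tau\sqrt\kappa}{p}\log\frac1\eps+\frac{\sqrt\kappa\,\bar\sigma^2}{n\mu\eps}+\frac{\sqrt L(\bar\zeta\tau+\bar\sigma\sqrt{p\tau})}{\mu p\sqrt\eps}\right).
\end{equation}
It is aimed at the low noise regime, in which the first term dominates. Up to logarithms, this forces $\bar\zeta^2=\cO(\mu\eps)$. The nodes then almost share a minimizer and have no need for consensus. They still need one another, because a single node cannot accelerate SGD even when $\bar\sigma=0$ \cite{ws}. This suggests a question: \emph{how well connected must a network be to accelerate SGD as much as a central server does?}

We show that it only has to be connected. Let $q$ be the minimum cut of the expected mixing matrix. For $\bar\zeta^2=\cO(\mu\eps)$ our method attains accuracy $\cO(\eps)$ after
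\begin{equation}\label{eq:intro}
K^{o(1)}\left(\sqrt{\frac{\tau K}{q}}\,\log(2n)+\frac Kn\right)\log\frac1\eps,\qquad K=\kappa+\frac{\bar\sigma^2}{\mu\eps},
\end{equation}
iterations. One always has $q\ge p/4$, and $q$ is often much larger. On a ring whose links fail with probability $1/2$, for example, $p=\Theta(n^{-2})$ and $q=\Theta(1)$. On a fixed connected graph both $q$ and $\log(2n)$ can be removed from \eqref{eq:intro}, so the bound does not depend on the topology at all. For $\bar\sigma^2\le L\eps$ we prove a lower bound that matches it on every such graph, up to $\kappa^{o(1)}$ and a logarithm of $n$.

The remainder of this section covers earlier work and the model. Section~\ref{sec:limits} recalls DSGD and states the lower bounds. Section~\ref{sec:method} describes the method and its guarantees, and Section~\ref{sec:proofs} contains the proofs.

\subsection{Related work}

Catalyst was introduced in \cite{lin} and extended to stochastic problems in \cite{kulunchakov}. When the local minimizers may be far apart, the spectral gap enters the worst-case complexity, both on fixed \cite{scaman} and on time-varying \cite{kovalev} networks. Recent accelerated stochastic methods \cite{sun,kluger} attain the optimal dependence on the gap of a fixed graph under uniformly bounded variance. In the strongly convex case their first term is $\sqrt{\kappa/p}\,\log(1/\eps)$. Non-accelerated DSGD has been analyzed through finer spectral quantities in \cite{vogels,takezawa}. The methods of \cite{tyurin} collect a minibatch from the best neighbourhood of a pivot node.

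With a server and $\bar\sigma=0$, the optimal cost of halving the error is $\sqrt\kappa+\kappa/n$ \cite{ws}. The work closest to ours is by Novoselov, Dorn, Dvinskikh and Gasnikov \cite{novoselov}. They consider identical data, $\bar\sigma=0$, reusable samples and all-to-all communication every $\tau$ iterations, and they accelerate the Moreau envelopes of local batches. After restarts their rate becomes $\tilde\cO(\sqrt{\tau\kappa}+\kappa/n)$.

To compare these results, take a ring with $n\ge\sqrt\kappa$ and $\tau=1$. An arc of $r$ nodes can imitate a server with delay $r$. Then \cite{ws} gives $\min_r(r\sqrt\kappa+\kappa/r)\asymp\kappa^{3/4}$, and \cite{novoselov} gives $\min_r(\sqrt{r\kappa}+\kappa/r)\asymp\kappa^{2/3}$. We know of no better earlier bound. Ours is $\kappa^{1/2+o(1)}$, and the exponent $1/2$ is optimal.

Several of our tools are borrowed. The envelope of a batch comes from \cite{wang,novoselov}, extrapolated proximal steps appear in \cite{li}, and leave-one-out stability goes back to \cite{bousquet}. The inner solver combines SVRG \cite{svrg} with accelerated SGD \cite{lan,ws}; for exact gradients its rate is known \cite{katyusha}. We use expander decomposition \cite{kvv} and rumour spreading arguments in the style of \cite{mosk,censor}. The depth of the recursion is balanced as in recursive Laplacian solvers \cite{spielman}. What is new is the tree of envelopes, its statistical analysis, and its placement on a network of which only the minimum cut is controlled.

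\subsection{Notation and Assumptions}

Norms are Euclidean and $[n]=\{1,\dots,n\}$. All nodes start from a point $x^0$ with $\|x^0-\xs\|\le R$.

\begin{assumption}[Smooth convex losses]\label{as:smooth}
Every function $F_i(\cdot,\xi)$ is convex and has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}[Strong convexity]\label{as:sc}
Every $f_i$ is $\mu$-strongly convex, $\mu>0$.
\end{assumption}

\begin{assumption}[Noise at the optimum]\label{as:noise}
The numbers
$$\zeta_i^2=\|\nabla f_i(\xs)\|^2,\qquad \sigma_i^2=\E\|\nabla F_i(\xs,\xi)-\nabla f_i(\xs)\|^2$$
are finite. Their averages over $[n]$ are denoted by $\bar\zeta^2$ and $\bar\sigma^2$.
\end{assumption}

In one \emph{iteration} each node evaluates at most one gradient $\nabla F_i(x,\xi)$. The sample $\xi$ is either fresh or one that the same node has used before. Samples never leave their node. As usual in oracle complexity, other computations and the length of messages are not counted.

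\begin{assumption}[Expected minimum cut]\label{as:cut}
Every $\tau$-th iteration ends with a communication round. In each round a symmetric doubly stochastic matrix $\bW=(w_{ij})$ is drawn from a fixed distribution, independently of the past, and nodes $i,j$ exchange messages if $w_{ij}>0$. The matrix $\E\bW$ is known. Put
$$\cut(S,S')=\sum_{i\in S,\,j\in S'}\E w_{ij},\qquad \cut(S)=\cut(S,[n]\setminus S).$$
There is $q\in(0,1]$ such that $\cut(S)\ge q$ whenever $\emptyset\ne S\ne[n]$.
\end{assumption}

In this model the expected consensus rate of \cite{koloskova,trimbach} reads $\E\|\bW u\|^2\le(1-p)\|u\|^2$ for $u\perp\mathbf 1$. It implies the cut condition with $q=p/4$. Indeed, $u=\mathbf 1_S-\frac{|S|}{n}\mathbf 1$ has $\|u\|^2\ge1/2$, so
$$\cut(S)=\E\langle u,u-\bW u\rangle\ge(1-\sqrt{1-p})\|u\|^2\ge p/4.$$
In other respects we ask for more than \cite{trimbach}. The losses are convex, samples can be reused, messages can be relayed, and the rounds are identically distributed with a known mean.

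\section{Decentralized SGD and the Limits of Acceleration}\label{sec:limits}

In DSGD each node makes the step $x_i\leftarrow x_i-\eta\nabla F_i(x_i,\xi)$ in every iteration and the step $x_i\leftarrow\sum_jw_{ij}x_j$ in every round. Call a method \emph{zero-respecting} if, started from $x^0=0$, a node makes a coordinate of a query or of its output nonzero only after that coordinate was nonzero in a gradient that it computed or that could have reached it. DSGD, its Catalyst version and our method are all of this kind. Let $\bar d=\max_i\E|\{j\ne i:w_{ij}>0\}|$ be the largest expected degree.

\begin{theorem}\label{th:lower}
Fix a network as in Assumption~\ref{as:cut}, and let $\kappa\ge16$, $\sigma\ge0$ and $\eps\le\mu R^2/4$. Suppose that after $T$ iterations of a method the average of $\mu\E\|x_i-\xs\|^2$ over some fixed set of nodes is at most $\eps$, for all problems in all dimensions that satisfy Assumptions~\ref{as:smooth}--\ref{as:noise} with $\bar\zeta=0$ and $\bar\sigma\le\sigma$. Then the following hold.
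\begin{enumerate}
\item[(a)] $T\ge\frac{\kappa}{2n}\ln\frac{\mu R^2}{\eps}$.
\item[(b)] If the method is zero-respecting, then $T\ge\frac1{96}\min\Big\{\kappa,\sqrt{\frac{\tau\kappa}{\ln(1+\bar d)}}\Big\}\ln\frac{\mu R^2}{2\eps}$.
\item[(c)] If the network is a ring, then $T\min\{n,\,2T/\tau+1\}\ge\frac{\sigma^2}{8\mu\eps}$.
\end{enumerate}
\end{theorem}

Parts (a) and (c) are standard sample counts, cf.\ \cite{ws}. Part (b) adapts the rarely revealed chains of \cite{wbss,novoselov} to an arbitrary network.

Part (a) with $n=\tau=p=1$ and $\sigma=0$ shows that \eqref{eq:TR} cannot hold as stated: a term of order $\kappa/n$ is missing. Its derivation uses $\bar\sigma$ and $\bar\zeta$ for the Catalyst subproblems, whereas the DSGD bound needs these quantities at the minimizers of the subproblems. We do not rely on \eqref{eq:TR}.

\section{Nested Acceleration}\label{sec:method}

\subsection{Nested Catalyst shell}

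The Catalyst shell accelerates the Moreau envelope of the objective. We take envelopes of sums of envelopes, so that the short loops, which are run often, involve only nearby nodes.

Fix integers $1\le P_j\le Q_j$ for $j=1,\dots,J$, and put
$$r_j=P_1\cdots P_j,\qquad m_j=Q_1\cdots Q_j,\qquad r=r_J,\quad m=m_J,\quad N=rm,$$
with $r_0=m_0=1$. A \emph{team} is an ordered list of $r$ nodes. Cutting the list into consecutive runs of length $r_j$ gives the \emph{clusters} of level $j$. The first node of a cluster is its \emph{leader}.

Each node of a team draws $m$ samples. This gives an array with $r$ columns and $m$ rows. Tile it by rectangles with $r_j$ columns and $m_j$ rows, called the \emph{blocks} of level $j$. A block of level $0$ is one sample $l$, with loss $F_l$. The block of level $J$ is the \emph{root}. A block $v$ of level $j\ge1$ consists of blocks $v_{ab}$ of level $j-1$, where $a\le P_j$ selects the subcluster and $b\le Q_j$ selects the rows. Blocks of different levels are always regarded as distinct.

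For $\lambda\ge L$ define $\Phi_l=F_l$ at level $0$ and
\begin{equation}\label{eq:Phi}
\Phi_v(x)=\min_y\Big[\sum_{a,b}\Phi_{v_{ab}}(y)+\frac\lambda2\|y-x\|^2\Big]
\end{equation}
at higher levels. Every $\Phi_v$ is convex and $\lambda$-smooth, however many samples it contains, and $\nabla\Phi_v(x)=\lambda(x-\ys)$, where $\ys$ is the minimizer in \eqref{eq:Phi}. Problem \eqref{eq:Phi} has condition number at most $P_jQ_j+1$. Algorithm~\ref{alg:grad} solves it in $\tilde\cO(Q_j)$ parallel steps, which is about the cost of visiting each summand once.

\begin{algorithm}[H]
\caption{$\Grad(v,x)$, an approximation of $\nabla\Phi_v(x)/\lambda$}\label{alg:grad}
\begin{algorithmic}[1]
\REQUIRE Block $v$ of level $j$, point $x$ held by its leader, number of stages $I$.
\STATE If $j=0$, return $\nabla F_v(x)/\lambda$.
\STATE Set $Q=Q_j$, $\alpha=1/(200Q)$, $A_t=1+\alpha t$, $\tilde y=x$.
\FOR{stage $1,\dots,I$}
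\STATE For $b=1,\dots,Q$, compute $\tilde g_{ab}=\Grad(v_{ab},\tilde y)$ in parallel over $a$.
\STATE $y_0=z_0=\tilde y$.
\FOR{$t=1,\dots,4000Q$}
\STATE $u_t=(A_{t-1}y_{t-1}+\alpha z_{t-1})/A_t$.
\STATE In parallel over $a$, draw $b(a)\in[Q]$ uniformly and independently, and compute $g'_a=\Grad(v_{a,b(a)},u_t)$.
\STATE $g_t=u_t-x+\sum_{a,b}\tilde g_{ab}+Q\sum_a(g'_a-\tilde g_{a,b(a)})$.
\STATE $z_t=z_{t-1}-\alpha g_t$, \quad $y_t=u_t-\alpha^2g_t/A_t$.
\ENDFOR
\STATE $\tilde y=y_{4000Q}$.
\ENDFOR
\RETURN $x-\tilde y$.
\end{algorithmic}
\end{algorithm}

\subsection{Application to the network}

Disjoint teams work independently. In a parallel step of Algorithm~\ref{alg:grad}, a leader sends the query to the leaders of its subclusters and waits for all replies. Messages are flooded: in each round every node passes on all messages that it holds.

\begin{algorithm}[H]
\caption{Decentralized SGD with nested Catalyst shells}\label{alg:main}
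\begin{algorithmic}[1]
\REQUIRE Disjoint teams, initial point $x^0$, budget $T$, step size $\theta=\sum_{j=1}^Jr_jm_j/N$.
\FOR{$k=0,1,\dots$, in each team, until $T$ iterations have passed}
\STATE Take a fresh array of samples.
\STATE The leader computes $x^{k+1}=x^k-\theta\Grad(\mathrm{root},x^k)$ and sends it out.
\ENDFOR
\RETURN at a team member, the latest iterate of its own team that it holds; at any other node, the iterate of largest index that it holds, with ties broken by team number.
\end{algorithmic}
\end{algorithm}

With a sufficiently large absolute constant $C_0$, set
\begin{gather*}
K=\max\Big\{16,\ \kappa+\frac{\bar\sigma^2}{\mu\eps}\Big\},\qquad J=2+\Big\lceil\sqrt{\ln K/\ln\ln K}\,\Big\rceil,\\
\lambda=700J\mu K,\qquad H=\Big\lceil C_0\frac\tau qJ\log_2(2n)\ln(2nK)\Big\rceil .
\end{gather*}
The number $H$ will bound the delay of a message per node of its cluster. Let $r$ be the largest power of two not exceeding $\max\{1,\min\{n/4,\sqrt{K/H}\}\}$. The levels are as follows.
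\begin{itemize}
\item $P_1=1$ and $Q_1=\min\{H,\lceil K\rceil\}$.
\item For $1<j<J$, the numbers $P_j=Q_j$ are powers of two with product $r$, as equal as possible. Each is at most $B:=2K^{1/(2J-4)}$.
\item $P_J=1$, and $Q_J$ is the least integer for which $N\ge32\lambda/\mu$.
\end{itemize}
Finally, $I=\lceil(4J+7)\log_2N\rceil$. Since $N=Q_JQ_1r^2$ and $Q_1r^2\le\lceil K\rceil$, we have
\begin{equation}\label{eq:Nm}
\frac{32\lambda}{\mu}\le N\le\frac{64\lambda}{\mu},\qquad m=\frac Nr=\cO\Big(J\min\Big\{K,\ \sqrt{HK}+\frac Kn\Big\}\Big).
\end{equation}

\subsection{Convergence of Algorithm~\ref{alg:main}}

Write $\Gamma(K)=\exp(C\sqrt{\ln K\ln\ln K})=K^{o(1)}$, where $C$ is an absolute constant. We have not tried to optimize constants.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:smooth}--\ref{as:cut} there are teams, determined by $\E\bW$ and the parameters above, whose union $\cA$ has at least $n/2$ nodes and for which Algorithm~\ref{alg:main} attains
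\begin{equation}\label{eq:accuracy}
\frac{\mu}{|\cA|}\sum_{i\in\cA}\E\|x_i-\xs\|^2\le\eps+\frac{340\,\bar\zeta^2}{\mu}
\end{equation}
with a budget of
$$
T\le\Gamma(K)\min\left\{K,\ \sqrt{\frac{\tau K}{q}}\,\ln(2n)+\frac Kn\right\}\ln\Big(2+\frac{\mu R^2}{\eps}\Big)
$$
iterations. If $\bar\sigma$ and $\bar\zeta$ are replaced throughout by $\max_i\sigma_i$ and $\max_i\zeta_i$, then the right-hand side of \eqref{eq:accuracy} bounds $\mu\E\|x_i-\xs\|^2$ for every $i\in[n]$.
\end{theorem}

\begin{theorem}\label{th:fixed}
Let Assumptions~\ref{as:smooth}--\ref{as:noise} hold. Suppose that each edge of a known connected graph on $[n]$ is available at least once in any $\tau$ consecutive iterations. Then Algorithm~\ref{alg:main} with $H=3\tau$, suitable teams, and the remaining nodes copying one designated team, attains \eqref{eq:accuracy} with $\cA=[n]$ and
$$
T\le\Gamma(K)\min\left\{K,\ \sqrt{\tau K}+\frac Kn\right\}\ln\Big(2+\frac{\mu R^2}{\eps}\Big).
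$$
\end{theorem}

By convexity, Theorem~\ref{th:fixed} also bounds the error of the network average $\bar x$, which is the criterion of \cite{trimbach}.

If $\bar\sigma^2\le L\eps$, then $K=\cO(\kappa)$. By Theorem~\ref{th:lower}, Theorem~\ref{th:fixed} is then optimal among zero-respecting methods on every fixed connected graph, up to $\Gamma(K)$ and a logarithm of $n$. Theorem~\ref{th:main} is optimal in the same sense whenever $\bar d=\cO(q)$. This covers connected graphs of bounded degree with uniform pairwise gossip, or with constant weights and a common link failure probability. On a fixed ring, part (c) shows that the noise terms are also optimal, up to $\Gamma(K)$ and the logarithm, at every noise level.

\begin{remark}
A term of order $\bar\zeta^2/\mu$ is unavoidable for local outputs in a bound free of the topology. Take a ring with $n$ even, $x^0=0$ and $\zeta\le\mu R$. Let $f_i(x)=\frac\mu2(x\pm\zeta/\mu)^2$, with one independent random sign for each half of the ring. Then $\bar\zeta\le\zeta$. For $T\le\tau n/16$, three quarters of the nodes know nothing about the other half, and each of them has $\mu\E|x_i-\xs|^2\ge\zeta^2/(4\mu)$.
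\end{remark}

\section{Proofs of Theorems}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:lower}}

In all three examples $x^0=0$ and the nodes have identical distributions.

(a) Let $F(x,\xi)=\frac L2\xi(x-\xs)^2$ on $\R$, where $\xi$ is Bernoulli with mean $1/\kappa$ and $\xs=\pm R$ has a random sign. With probability $(1-1/\kappa)^{nT}\ge e^{-2nT/\kappa}$, the first $T$ samples of every node are zero. On this event the outputs do not depend on the sign. Hence $\eps\ge\mu R^2e^{-2nT/\kappa}$.

(b) Put $\gamma=\ln(1+\bar d)/\tau$, $\rho=\min\{1,\max\{\gamma,16/\kappa\}\}$ and $\omega=1-2/\sqrt{\rho\kappa}\ge1/2$. Let
$$F(x,\xi)=\frac L8\sum_{k=1}^d\xi_k\big(x_{(k)}-\omega x_{(k-1)}\big)^2.$$
Here $x_{(k)}$ is the $k$-th coordinate, $x_{(0)}:=c$ is a constant, and the coins $\xi_k$ are independent Bernoulli variables with mean $\rho$. The linear part of $x\mapsto(x_{(k)}-\omega x_{(k-1)})_k$ has singular values in $[1-\omega,2]$. So $F$ is $L$-smooth and its mean is $\mu$-strongly convex. All losses are minimized at $\xs_{(k)}=c\omega^k$, so $\bar\sigma=0$. Choose $d$ with $\omega^{2d}\le\omega^{2T}/2$ and $c$ with $\|\xs\|=R$. A point supported on the first $k\le T$ coordinates is then at squared distance at least $R^2\omega^{2k}/2$ from $\xs$.

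Give node $i$ a counter $\pi_i$, initially zero. When it queries a sample, reveal the coins $1,\dots,\pi_i+1$ of that sample, and increase $\pi_i$ by one if the last of them equals $1$. In a round, replace $\pi_i$ by the maximum over $i$ and its neighbours. By induction, the points of node $i$ are supported on the first $\pi_i$ coordinates, and all gradients depend only on revealed coins.

At a query, the coin $\pi_i+1$ is either unrevealed or was revealed when the counter had the same value. In the second case it is $0$. So the counter increases with conditional probability at most $\rho$, and $\max_i\E2^{\pi_i}$ grows by a factor of at most $1+\rho$ per iteration. Bounding a maximum by a sum shows that it grows by a factor of at most $1+\bar d$ per round. By Jensen's inequality, $\E\pi_i\le T(\rho+\gamma)/\ln2$ at the end. Also $\pi_i\le T$. Since $\gamma\le\rho$ or $\rho=1$, we get $\E\pi_i\le3\rho T$. Using Jensen's inequality again and $\ln(1/\omega)\le4/\sqrt{\rho\kappa}$,
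$$\eps\ge\tfrac12\mu R^2\exp\big(-24T\sqrt{\rho/\kappa}\big).$$
It remains to note that $\sqrt{\kappa/\rho}\ge\min\{\kappa/4,\sqrt{\kappa/\gamma}\}$.

(c) Assume $\sigma>0$. Let $F(x,\xi)=\frac\mu2(x-\xi)^2$ with $\xi\sim\mathcal N(\pm a,\sigma^2/\mu^2)$ and $a^2=2\eps/\mu$. The output of a node depends on at most $M=T\min\{n,2T/\tau+1\}$ samples. By Pinsker's inequality, the two laws of these samples are at total variation distance at most $\sqrt M a\mu/\sigma$. Averaging over the sign gives $\eps\ge\mu a^2(1-\sqrt Ma\mu/\sigma)$, that is, $M\ge\sigma^2/(8\mu\eps)$. \qed

\subsection{Proof of Theorem~\ref{th:main}}

We write $D_\phi(y,x)=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle$. For a convex $L$-smooth $\phi$ we use the standard inequality
\begin{equation}\label{eq:coco}
\|\nabla\phi(y)-\nabla\phi(x)\|^2\le2L\,D_\phi(y,x).
\end{equation}

\subsubsection{Number of outer iterations.}

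Fix a team $\cT$, and let $\sigma_\cT^2$ and $\zeta_\cT^2$ be the averages of $\sigma_i^2$ and $\zeta_i^2$ over its nodes. Put $\eta=J/\lambda\le1/(4L)$. We first show that one exact step contracts the error.

\begin{lemma}\label{lem:stat}
Let $x$ be fixed and $x^+=x-\frac\theta\lambda\nabla\Phi_{\mathrm{root}}(x)$. Then
$$\mu\E\|x^+-\xs\|^2\le\frac{4\lambda}{N}\|x-\xs\|^2+40\eta\sigma_\cT^2+\frac{42\zeta_\cT^2}{\mu}.$$
\end{lemma}

\begin{proof}
Unfold \eqref{eq:Phi}, and let $z_v$ be the displacement made at a block $v$ of level at least one. Then
$$\Phi_{\mathrm{root}}(x)=\min_z\Psi(z),\qquad\Psi(z)=\sum_lF_l(x+G_lz)+\frac\lambda2\|z\|^2,\qquad G_lz=\sum_{v\ni l}z_v,$$
and $\|G_l\|^2=J$. Let $\hat z$ be the minimizer, $y_l=x+G_l\hat z$ and $g_l=\nabla F_l(y_l)$. These are square integrable by Assumption~\ref{as:noise} and the strong convexity of $\Psi$.

Optimality means that $\lambda\hat z_v=-\sum_{l\in v}g_l$. Hence the $\hat z_v$ of any one level add up to $\hat z_{\mathrm{root}}=-\nabla\Phi_{\mathrm{root}}(x)/\lambda$. By the definition of $\theta$,
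\begin{equation}\label{eq:mean}
\frac1N\sum_ly_l=x+\theta\hat z_{\mathrm{root}}=x^+.
\end{equation}
Let $z^\star$ equal $\xs-x$ at the root and zero elsewhere. Then $y_l-\xs=G_l(\hat z-z^\star)$, so
\begin{equation}\label{eq:upper}
\sum_l\langle g_l,y_l-\xs\rangle=\lambda\langle\hat z,z^\star-\hat z\rangle\le\frac\lambda4\|x-\xs\|^2.
\end{equation}

We bound each summand from below. Let $l$ be a sample of node $i$. Let $z'$ minimize $\Psi$ with the term $l$ removed, and put $y'=x+G_lz'$. The point $y'$ is independent of the sample $l$. The reduced function is $\lambda$-strongly convex and has gradient $-G_l^\top g_l$ at $\hat z$. Therefore $\|y_l-y'\|\le\eta\|g_l\|$.

Put $s=\nabla F_l(\xs)$, $D(y)=D_{F_l}(y,\xs)$ and $e_l=\E\|y'-\xs\|^2$. By \eqref{eq:coco},
$$\langle g_l-s,y_l-\xs\rangle=D(y_l)+D_{F_l}(\xs,y_l)\ge D(y_l)+\frac1{2L}\|g_l-s\|^2.$$
Smoothness and \eqref{eq:coco} give $D(y')\le2D(y_l)+L\|y_l-y'\|^2$. Independence gives $\E D(y')=\E D_{f_i}(y',\xs)\ge\mu e_l/2$ and $\E\langle s,y'-\xs\rangle=\E\langle\nabla f_i(\xs),y'-\xs\rangle$. With Young's inequality we obtain
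\begin{align*}
\E D(y_l)&\ge\frac\mu4e_l-\frac{L\eta^2}2\E\|g_l\|^2,\\
\E\langle s,y_l-\xs\rangle&\ge-\frac\mu8e_l-\frac{2\zeta_i^2}\mu-\frac\eta2\E\big(\|s\|^2+\|g_l\|^2\big),\\
e_l&\ge\frac12\E\|y_l-\xs\|^2-\eta^2\E\|g_l\|^2.
\end{align*}
When these bounds are combined, $\E\|g_l\|^2$ is subtracted with coefficient $\eta/2+L\eta^2/2+\mu\eta^2/8\le\eta$. Moreover, $\eta\|g_l\|^2\le\frac1{2L}\|g_l-s\|^2+2\eta\|s\|^2$ and $\E\|s\|^2=\sigma_i^2+\zeta_i^2$. Hence
$$\E\langle g_l,y_l-\xs\rangle\ge\frac\mu{16}\E\|y_l-\xs\|^2-\frac52\eta(\sigma_i^2+\zeta_i^2)-\frac{2\zeta_i^2}\mu.$$
Sum over $l$, and apply \eqref{eq:upper}, \eqref{eq:mean} and $\eta\le1/(4\mu)$. \qed
\end{proof}

\subsubsection{Number of inner iterations.}

In the next two lemmas the samples are fixed, and expectations are over the row indices drawn by the algorithm. Consider a call $\Grad(v,x)$ of level $j\ge1$. Put $Q=Q_j$, $M=P_jQ_j\le\min\{Q^2,N\}$, $\phi_{ab}=\Phi_{v_{ab}}/\lambda$ and
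$$h(y)=\sum_{a,b}\phi_{ab}(y)+\frac12\|y-x\|^2.$$
Each $\phi_{ab}$ is convex and $1$-smooth. The function $h$ is $1$-strongly convex and $(M+1)$-smooth. Let $\ys$ be its minimizer and $h^\star=h(\ys)$.

\begin{lemma}\label{lem:solver}
Suppose that $\E\|\Grad(v_{ab},u)-\nabla\phi_{ab}(u)\|^2\le\delta(\|u-\ys\|^2+\rho^2)$ for all $a,b,u$, where $\delta\le10^{-5}N^{-3}$. Then the final point $\tilde y$ satisfies
$$\E\|\tilde y-\ys\|^2\le2^{1-I}M\|x-\ys\|^2+2000M^2\delta\rho^2.$$
\end{lemma}

\begin{proof}
Consider one stage and condition on its initial point $\tilde y$. Put $T_Q=4000Q$ and
\begin{gather*}
\Delta=h(\tilde y)-h^\star,\qquad D_t=D_h(\ys,u_t),\qquad e_t=g_t-\nabla h(u_t),\\
V_t=A_t(h(y_t)-h^\star)+\tfrac12\|z_t-\ys\|^2.
\end{gather*}
Since $(M+1)\alpha^2\le1/2$, the updates give
\begin{align*}
A_th(y_t)&\le A_th(u_t)-\alpha^2\langle g_t-e_t,g_t\rangle+\tfrac14\alpha^2\|g_t\|^2,\\
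\tfrac12\|z_t-\ys\|^2&=\tfrac12\|z_{t-1}-\ys\|^2-\alpha\langle g_t,z_{t-1}-\ys\rangle+\tfrac12\alpha^2\|g_t\|^2.
\end{align*}
The identity $\alpha(z_{t-1}-u_t)=A_{t-1}(u_t-y_{t-1})$ and convexity give
$$-\alpha\langle\nabla h(u_t),z_{t-1}-\ys\rangle\le A_{t-1}h(y_{t-1})+\alpha h^\star-A_th(u_t)-\alpha D_t.$$
Add the three relations and use $\langle e_t,g_t\rangle-\frac14\|g_t\|^2\le\|e_t\|^2$. This yields
\begin{equation}\label{eq:lyap}
V_t\le V_{t-1}-\alpha D_t+\alpha^2\|e_t\|^2-\alpha\langle e_t,z_{t-1}-\ys\rangle.
\end{equation}

Write $e_t=e_t'+e_t''$, where $e_t'$ is the error that would remain if the recursive calls at $u_t$ and $\tilde y$ were exact. Given the past, $e_t'$ has mean zero. The indices $b(a)$ are independent, so
$$\E\|e_t'\|^2\le Q\sum_{a,b}\E\|\nabla\phi_{ab}(u_t)-\nabla\phi_{ab}(\tilde y)\|^2\le4Q(\E D_t+\Delta).$$
The last step compares both gradients with $\nabla\phi_{ab}(\ys)$ and uses \eqref{eq:coco}. The term $e_t''$ is a linear combination of errors of recursive calls, with coefficients of total absolute value at most $3M$. Since $\|u_t-\ys\|^2\le2D_t$ and $\|\tilde y-\ys\|^2\le2\Delta$, Minkowski's inequality gives
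$$\E\|e_t''\|^2\le9M^2\delta(2\E D_t+2\Delta+\rho^2).$$
Also $-\alpha\langle e_t'',z_{t-1}-\ys\rangle\le V_{t-1}/T_Q+\frac12T_Q\alpha^2\|e_t''\|^2$. Insert these bounds in \eqref{eq:lyap}, using $\|e_t\|^2\le2\|e_t'\|^2+2\|e_t''\|^2$, $2+T_Q/2\le T_Q$ and $18T_QM^2\delta\le1$:
$$\E V_t\le\Big(1+\frac1{T_Q}\Big)\E V_{t-1}+(9Q\alpha^2-\alpha)\E D_t+9Q\alpha^2\Delta+9T_Q\alpha^2M^2\delta\rho^2.$$
The coefficient of $\E D_t$ is negative. We have $V_0\le2\Delta$, $T_Q\alpha=20$ and $9QT_Q\alpha^2\le1$. Hence
$$\E h(y_{T_Q})-h^\star\le\frac{e}{21}\big(3\Delta+3600M^2\delta\rho^2\big)\le\frac\Delta2+500M^2\delta\rho^2.$$
Iterate this $I$ times, starting from $h(x)-h^\star\le M\|x-\ys\|^2$, and use strong convexity. \qed
\end{proof}

\begin{lemma}\label{lem:rec}
Let $\beta=\frac1\lambda\sum_l\|\nabla F_l(\xs)\|$, with the sum over the whole array, and let $\cE(x)=(\|x-\xs\|+\beta)^2$. For every block $v$ of level $j$,
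$$\E\|\Grad(v,x)-\nabla\Phi_v(x)/\lambda\|^2\le\delta_j\cE(x),\qquad\delta_j:=2^{-I}N^{4j}\le N^{-7}.$$
\end{lemma}

\begin{proof}
Level $0$ is exact, so let $j\ge1$. Strong convexity in \eqref{eq:Phi} gives $\|\nabla\Phi_v(\xs)\|\le\|\sum_{a,b}\nabla\Phi_{v_{ab}}(\xs)\|$. By induction, $\|\nabla\Phi_v(\xs)\|\le\sum_{l\in v}\|\nabla F_l(\xs)\|\le\lambda\beta$. Smoothness of $\Phi_v$ now gives $\|x-\ys\|^2\le\cE(x)$, and so
$$\cE(u)\le\big(\|u-\ys\|+2\sqrt{\cE(x)}\big)^2\le2\big(\|u-\ys\|^2+4\cE(x)\big).$$
If the claim holds at level $j-1$, then Lemma~\ref{lem:solver} applies with $\delta=2\delta_{j-1}$ and $\rho^2=4\cE(x)$, because $N\ge10^6$ by \eqref{eq:Nm}. The error at level $j$ is at most $(2^{1-I}N+16000N^2\delta_{j-1})\cE(x)\le\delta_j\cE(x)$. \qed
\end{proof}

Now average over the samples as well. We have $\theta\le J\le N$ and $\E\beta^2\le N^2(\sigma_\cT^2+\zeta_\cT^2)/\lambda^2$. Given $x^k=x$, Lemma~\ref{lem:rec} therefore yields
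$$\mu\E\|x^{k+1}-x^+\|^2\le2N^{-5}\mu\big(\|x-\xs\|^2+\eta^2(\sigma_\cT^2+\zeta_\cT^2)\big).$$
Together with Lemma~\ref{lem:stat} and $N\ge32\lambda/\mu$, this gives
$$\mu\E\|x^{k+1}-\xs\|^2\le\frac\mu2\|x-\xs\|^2+81\eta\sigma_\cT^2+\frac{85\zeta_\cT^2}\mu.$$
Consequently
\begin{equation}\label{eq:outer}
\mu\E\|x^k-\xs\|^2\le2^{-k}\mu R^2+162\eta\sigma_\cT^2+\frac{170\zeta_\cT^2}\mu.
\end{equation}

\subsubsection{Choice of the teams.}

If $r=1$, every node is a team and no communication is needed. Assume that $1<r\le n/4$. Call $X\subseteq[n]$ a \emph{$\varphi$-expander} if $\cut(S,X\setminus S)\ge\varphi|S|$ for all $S\subset X$ with $|S|\le|X|/2$. Put
$$\varphi_j=\frac{q}{12Jr_j\log_2n},\qquad\text{so that}\quad\varphi_1\ge\dots\ge\varphi_J.$$
A team is \emph{admissible} if, for every $j\ge1$, each of its clusters of level $j$ is contained in a $\varphi_j$-expander.

\begin{lemma}\label{lem:teams}
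There are disjoint admissible teams whose union $\cA$ satisfies $|\cA|\ge n/2$ and $\cut(S)\ge\varphi_J|S|$ for all $S\subseteq[n]\setminus\cA$.
\end{lemma}

\begin{proof}
We show that every nonempty $U$ with $\cut(U)\le\varphi_J|U|$ contains disjoint admissible teams covering at least half of it. The lemma follows by applying this to $U=[n]$, and then repeatedly to any such set of uncovered nodes.

Start from the partition $\{U\}$. For $j=J,\dots,1$, split parts along violating cuts until all parts are $\varphi_j$-expanders, and call the result $\cP_j$. Charge the weight of each cut equally to the nodes on its smaller side. By the time $\cP_j$ is formed, each node has been charged at most $\log_2n$ times, and at most $\varphi_j$ each time. Unless $\cP_j=\{[n]\}$, Assumption~\ref{as:cut} gives
$$q|\cP_j|\le\sum_{X\in\cP_j}\cut(X)\le2\varphi_j|U|\log_2n+\cut(U)\le3\varphi_j|U|\log_2n,$$
that is, $r_j|\cP_j|\le|U|/(4J)$.

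Now build the clusters upwards from single nodes. The partitions are nested, so each cluster of level $j-1$ lies in a part of $\cP_j$. Inside each part, join these clusters in groups of $P_j$ and discard the remainder. At most $r_j-r_{j-1}$ nodes are discarded per part. The levels with $\cP_j\ne\{[n]\}$ lose at most $|U|/4$ nodes in total. The other levels occur only if $U=[n]$, and together they lose at most $r\le n/4$ nodes. \qed
\end{proof}

\begin{lemma}\label{lem:flood}
Fix $2s$ consecutive rounds.
\begin{enumerate}
\item[(a)] If $i$ and $i'$ lie in a $\varphi$-expander, a message flooded from $i$ fails to reach $i'$ in these rounds with probability at most $2ne^{-\varphi s/2}$.
\item[(b)] A node $i\notin\cA$ fails to be reached from $\cA$ in these rounds with probability at most $ne^{-\varphi_Js/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $X$ be the expander, and let $S_t$ be the set of its nodes reached from $i$ after $t$ rounds. Suppose that $|S_t|\le|X|/2$. For the next round put
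$$\chi=\frac1{|S_t|}\sum_{a\in S_t,\ b\in X\setminus S_t}w_{ab}.$$
Its conditional mean is at least $\varphi$. Since $\bW$ is doubly stochastic, $\chi\le1$ and $|S_{t+1}|\ge(1+\chi)|S_t|$. As $(1+\chi)^{-1}\le1-\chi/2$, the variables $Z_t=\mathbf 1\{|S_t|\le|X|/2\}/|S_t|$ satisfy $\E Z_{t+1}\le(1-\varphi/2)\E Z_t$. Hence $|S_s|\le|X|/2$ has probability at most $ne^{-\varphi s/2}$.

The rounds are symmetric, independent and identically distributed, so the same argument applies backwards in time. With the same failure probability, more than half of $X$ can reach $i'$ in the last $s$ rounds. The two sets then intersect.

(b) Let $S_t$ be the set of all nodes that can reach $i$ in the last $t$ rounds. Repeat the argument with $X=[n]$ and $Z_t=\mathbf 1\{S_t\cap\cA=\emptyset\}/|S_t|$, using Lemma~\ref{lem:teams} to bound the mean of $\chi$. \qed
\end{proof}

\subsubsection{Total complexity.}

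Suppose first that every message inside a cluster of level $j$ arrives within $Hr_j$ iterations. Let $t_j$ be the longest duration of a call of level $j$, so that $t_0=1$. Such a call consists of $4001IQ_j$ parallel steps. The calls in one step use disjoint sets of nodes. Messages are needed only if $P_j>1$, and in that case $Q_1=H$ and $Hr_j=m_j\le Bm_{j-1}$. Therefore
$$t_j\le4001IQ_j(t_{j-1}+2Bm_{j-1}),\qquad\text{whence}\qquad t_j\le B(12003I)^jm_j.$$
If $r>1$, sending the result to the team takes another $Hr\le m$ iterations. So an outer iteration, or any unfinished part of one, is completed and delivered within
$$T_1=\big\lceil2B(12003I)^Jm\big\rceil$$
iterations. We have $I=\cO(J\ln K)$. Both $\ln B$ and $J\ln(12003I)$ are thus $\cO(\sqrt{\ln K\ln\ln K})$, and \eqref{eq:Nm} gives
\begin{equation}\label{eq:T1}
T_1\le\exp\big(\cO(\sqrt{\ln K\ln\ln K})\big)\min\Big\{K,\ \sqrt{HK}+\frac Kn\Big\}.
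\end{equation}
In particular, $JT_1\le K^{C_1}$ for an absolute constant $C_1$ that does not depend on $C_0$.

Divide time into windows of $T_1$ iterations. Call a window \emph{good} if both of the following hold.
\begin{itemize}
\item For every $j\ge1$, in every interval of $Hr_j$ iterations inside the window, each node of a cluster of level $j$ reaches all other nodes of that cluster.
\item In the first $Hr$ iterations of the window, every node outside $\cA$ is reached from $\cA$.
\end{itemize}
For $r=1$ all windows are good. For $r>1$ there are at most $2Jn^2T_1$ conditions. Apply Lemma~\ref{lem:flood} with $s=\lfloor Hr_j/(2\tau)\rfloor\ge Hr_j/(4\tau)$. Each condition fails with probability at most
$$2n\exp\Big(-\frac{qH}{96\tau J\log_2n}\Big)\le2n(2nK)^{-C_0/96}.$$
For $C_0$ large enough, each window is therefore good with probability at least $1/2$, independently of the others.

A message that is undelivered at the start of a window is still held by its sender. So in a good window every team completes its current outer iteration and delivers the result to its members. After $g$ good windows, all team members hold an iterate of index at least $g$, and all other nodes hold one of index at least $g-1$. Take
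$$\nu=\big\lceil\log_{4/3}(2+4\mu R^2/\eps)\big\rceil,\qquad T=\nu T_1.$$
Then the index $k_i$ of the output of node $i$ satisfies $\mu R^2\,\E2^{-k_i}\le2(3/4)^\nu\mu R^2\le\eps/2$.

The team and the index of each output depend only on the mixing matrices. The values of the iterates depend only on the samples and the row indices. We may thus condition on the matrices and apply \eqref{eq:outer}. The averages of $\sigma_\cT^2$ and $\zeta_\cT^2$ over the teams are at most $2\bar\sigma^2$ and $2\bar\zeta^2$, because $|\cA|\ge n/2$. Since $324\eta\bar\sigma^2=324\bar\sigma^2/(700\mu K)\le\eps/2$, we obtain \eqref{eq:accuracy}. With maxima in place of averages, \eqref{eq:outer} is bounded uniformly over the teams, which proves the claim for every node.

Finally, $\sqrt H=\cO\big(\sqrt{\tau/q}\,\ln(2n)\sqrt{J\ln K}\big)$, so \eqref{eq:T1} gives the stated bound on $T$. \qed

\subsection{Proof of Theorem~\ref{th:fixed}}

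The nodes of a connected graph can be listed so that consecutive ones are at distance at most three \cite{sekanina}. To see this, follow a depth-first tour of a spanning tree. List a node of even depth when it is first entered, and a node of odd depth when it is last left. Every step from odd to even depth lists one of its endpoints, and every second step is of this kind.

Cut the list into consecutive teams of $r$ nodes. The fewer than $r$ remaining nodes copy the output of the last team. A message inside a cluster of level $j$ needs at most $3r_j$ hops, hence at most $Hr_j$ iterations. So every outer iteration takes at most $T_1$ iterations, where $T_1$ satisfies \eqref{eq:T1} with $H=3\tau$. After $(\nu+1)T_1$ iterations every node holds the iterate of index $\nu$ of the team it follows, and we let it output this iterate. The iterate of a team is used by fewer than $2r$ nodes. Averaging \eqref{eq:outer} over $[n]$ therefore gives \eqref{eq:accuracy} as before. \qed

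\begin{remark}
On a fixed graph flooding is unnecessary. Run the calls of each level in lockstep, store $\tilde g_{ab}$ at the leader of subcluster $a$, and add up the replies along the tour. Then every edge carries $\cO(1)$ vectors per round.
\end{remark}

\begin{thebibliography}{99}

\bibitem{katyusha} Allen-Zhu, Z.: Katyusha: the first direct acceleration of stochastic gradient methods. J. Mach. Learn. Res. \textbf{18} (2018)

\bibitem{bousquet} Bousquet, O., Elisseeff, A.: Stability and generalization. J. Mach. Learn. Res. \textbf{2} (2002)

\bibitem{censor} Censor-Hillel, K., Haeupler, B., Kelner, J., Maymounkov, P.: Global computation in a poorly connected world: fast rumor spreading with no dependence on conductance. In: STOC (2012)

\bibitem{svrg} Johnson, R., Zhang, T.: Accelerating stochastic gradient descent using predictive variance reduction. In: NeurIPS (2013)

\bibitem{kvv} Kannan, R., Vempala, S., Vetta, A.: On clusterings: good, bad and spectral. J. ACM \textbf{51} (2004)

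\bibitem{kluger} Kluger, N., Attia, A., Koren, T.: Near-optimal decentralized stochastic convex optimization over networks. arXiv:2606.04757 (2026)

\bibitem{koloskova} Koloskova, A., Loizou, N., Boreiri, S., Jaggi, M., Stich, S.U.: A unified theory of decentralized SGD with changing topology and local updates. In: ICML (2020)

\bibitem{kovalev} Kovalev, D., Gasanov, E., Gasnikov, A., Richt\'arik, P.: Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. In: NeurIPS (2021)

\bibitem{kulunchakov} Kulunchakov, A., Mairal, J.: A generic acceleration framework for stochastic composite optimization. In: NeurIPS (2019)

\bibitem{lan} Lan, G.: An optimal method for stochastic composite optimization. Math. Program. \textbf{133} (2012)

\bibitem{li} Li, H., Acharya, K., Richt\'arik, P.: The power of extrapolation in federated learning. In: NeurIPS (2024)

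\bibitem{lin} Lin, H., Mairal, J., Harchaoui, Z.: A universal catalyst for first-order optimization. In: NeurIPS (2015)

\bibitem{mosk} Mosk-Aoyama, D., Shah, D.: Fast distributed algorithms for computing separable functions. IEEE Trans. Inf. Theory \textbf{54} (2008)

\bibitem{novoselov} Novoselov, K., Dorn, Y., Dvinskikh, D., Gasnikov, A.: The minimax complexity of federated optimization under interpolation: the role of oracle models. arXiv:2610.38354 (2026)

\bibitem{scaman} Scaman, K., Bach, F., Bubeck, S., Lee, Y.T., Massouli\'e, L.: Optimal algorithms for smooth and strongly convex distributed optimization in networks. In: ICML (2017)

\bibitem{sekanina} Sekanina, M.: On an ordering of the set of vertices of a connected graph. Publ. Fac. Sci. Univ. Brno \textbf{412} (1960)

\bibitem{spielman} Spielman, D.A., Teng, S.-H.: Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. In: STOC (2004)

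\bibitem{sun} Sun, M., Yuan, K.: Accelerated decentralized stochastic gradient descent for strongly convex optimization. arXiv:2606.07496 (2026)

\bibitem{takezawa} Takezawa, Y., Koloskova, A., Stich, S.U.: Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154 (2026)

\bibitem{trimbach} Trimbach, E., Rogozin, A.: An acceleration of decentralized SGD under general assumptions with low stochastic noise. arXiv:2011.07585 (2020)

\bibitem{tyurin} Tyurin, A., Richt\'arik, P.: On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218 (2024)

\bibitem{vogels} Vogels, T., Hendrikx, H., Jaggi, M.: Beyond spectral gap (extended): the role of the topology in decentralized learning. arXiv:2301.02151 (2023)

\bibitem{wang} Wang, J., Wang, W., Srebro, N.: Memory and communication efficient distributed stochastic optimization with minibatch prox. In: COLT (2017)

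\bibitem{wbss} Woodworth, B., Bullins, B., Shamir, O., Srebro, N.: The min-max complexity of distributed stochastic convex optimization with intermittent communication. In: COLT (2021)

\bibitem{ws} Woodworth, B., Srebro, N.: An even more optimal stochastic optimization algorithm: minibatching and interpolation learning. In: NeurIPS (2021)

\end{thebibliography}
\end{document}
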